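\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand\K{{\mathbf K}}
\newcommand\N{\mathbb{N}}
\newcommand\B{\{0,1\}}
\newcommand\Ent{\mathcal{H}}
\newcommand\hull{\mathrm{hull}}
\newcommand{\lea}{<^{+}}
\newcommand\floor[1]{{\lfloor#1\rfloor}}
\newcommand\ceil[1]{{\lceil#1\rceil}}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{dff}{Definition}

\begin{document}

\title{\vspace*{-3pc}On the Error Trade-offs of Simple Binary Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the minimum Kolmogorov complexity of a binary classifier can depend on its permitted false positives and false negatives, and more generally on its errors in several groups of a sample. The possible trade-offs are those of a single formula, the price of some signals plus a conditional rate-distortion function. For large samples, every nested family of convex ROC curves occurs, every trade-off is within a sharp factor of 2 of such a family, and the set of all trade-offs is not convex.
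\end{abstract}

\section{Introduction}
This paper describes the ways in which the Kolmogorov complexity $\K$ of a binary classifier can be traded against its errors. Epstein \cite{Eps22} bounded the expected complexity $\Gamma$ of the simplest classifier that makes no error on a random sample, and proposed allowing some errors. But a classifier can err in two ways, and the two are seldom equally costly. For a labeled sample $S$, let $\Gamma_S[\alpha,\beta]$ be the least complexity of a classifier whose false positive rate on $S$ is at most $\alpha$ and whose false negative rate is at most $\beta$. The boundary of the set $\{\Gamma_S\leq k\}$ is the ROC curve of the $k$-bit programs. We ask which functions $\Gamma_S$ can occur.

For a string and a single error count, every curve that obeys the evident constraints occurs \cite{VV10}. With two kinds of error, classifiers from different parts of the plane can be combined, and the outcome depends on how their errors overlap. We show that these overlaps are all that matters, and that they impose laws of their own.

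We allow the sample to be divided into any fixed number of groups, with a budget $e_a$ for the errors in group $a$. Let $\Gamma_S(e)$ be the least complexity of a classifier that meets the budgets. A \emph{priced table} consists of $t$ binary signals, their prices $c_1,\dots,c_t$, and the number of items in each group that show each pattern of signals. To meet $e$, one buys a set $T$ of signals and then pays $R(e|T)$ further bits, where $R$ is the rate-distortion function conditional on the signals bought. The cheapest total is
$$G(e)=\min_T\Big\{\sum_{j\in T}c_j+R(e|T)\Big\}.$$
At $e=0$ the term $R$ is the conditional entropy of the labels, so $G(0)$ has the form of the bound $\K(p)+\Ent(\mathcal Y|\mathcal X)$ in \cite{Eps22}. Below, the sample has $n$ points of at most $\ell$ bits, and a function is quasiconvex if its sublevel sets are nested convex ROC regions.\\

\noindent\textbf{Theorem.}
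\begin{enumerate}
\item \textit{For every priced table there is a sample with $\Gamma_S(e)=G(e)\pm O(\log n)$ for all $e$.}
\item \textit{For every sample and any $t$ budgets there is a priced table with $t$ signals such that $\Gamma_S=G\pm O(\log n\ell)$ at those budgets. For each $\epsilon>0$, a bounded number of signals matches the whole function to within $\epsilon n+O(\log n\ell)$.}
\item \textit{When the sample may be much larger than the complexities, every quasiconvex function of $(\alpha,\beta)$ occurs. Every function that occurs is within a factor of 2 of a quasiconvex one, and the factor 2 is sharp.}
\item \textit{The average of two functions that occur need not occur. Hence no system of linear inequalities describes the possible trade-offs.}
\end{enumerate}

\section{Related Work}
Short consistent hypotheses are known to generalize \cite{BEHW87}. Li and Abu-Mostafa \cite{LA06} used the length of the shortest one as a measure of the complexity of a data set, and considered its trade-off with the total error. Achille, Paolini, Mbeng and Soatto \cite{APMS19} studied the trade-off with logarithmic loss. Manoj and Srebro \cite{MS23} bounded $\Gamma$ by the complexity of a reference classifier plus the entropy of its errors, up to $O(\log n\ell)$. Our Lemma \ref{lmm:upper} extends that bound, and the one in \cite{Eps22}, to error budgets. It uses their method, a random list of candidates that hits every likely set. We know of no earlier description of the possible trade-offs with more than one kind of error.

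Mixing two classifiers at random reaches the segment between their ROC points \cite{PF01}. Blackwell \cite{Bla53} showed that one ROC region contains another exactly when the second experiment is a noisy version of the first. Brooks, Frankel and Kamenica \cite{BFK22} showed that such comparisons among several experiments cannot always be realized by signals that refine one another. Theorem \ref{thr:law} is an obstruction of the same kind. Conditional rate-distortion functions were studied by Gray \cite{Gra73}.

\subsection*{Algorithmic Information Theory}
Vereshchagin and Vit\'anyi determined the possible shapes of the structure function of a string \cite{VV04} and of its rate-distortion curve \cite{VV10}. These are the closest earlier results. They concern one distortion parameter, and a description that outputs a whole string. A classifier is given one point at a time, and it is not told which group the point belongs to.

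The construction in Lemma \ref{lmm:hide} encrypts each signal with a key whose length is the price of that signal. This idea comes from Hirahara's proof that learning programs is NP-hard \cite{Hir22}. We analyze it with the list-decoding bound behind the theorem of Goldreich and Levin \cite{GL89}, applied to a small-bias set \cite{NN93}. What is added here is that arbitrary correlated signals can be priced to logarithmic precision, at all budgets at once, even when the prices are comparable to the size of the sample.

\section{Conventions}
Logarithms are in base 2, $[t]=\{1,\dots,t\}$, and $\Ent$ is Shannon entropy. We write $f\lea g$ for $f<g+O(1)$. A classifier is a total computable function $h:\N\to\B$, and $\K(h)$ is the length of a shortest self-delimiting program for it. We fix a number $m$ of groups and labels $y_1,\dots,y_m\in\B$. Unless stated otherwise, implied constants depend only on $m$, the number $t$ of signals, and the universal machine.

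A \emph{sample} $S=(S_1,\dots,S_m)$ consists of disjoint subsets of $\N$ with $n\geq2$ points in total, all less than $2^\ell$. The points of $S_a$ have label $y_a$. (A group with both labels can be split in two, and its budget divided in the best way.) A \emph{budget} is a vector $e\in[0,\infty)^m$. A function $h$ \emph{meets} $e$ if $|\{x\in S_a:h(x)\neq y_a\}|\leq e_a$ for every $a$. We put
$$\Gamma_S(e)=\min\{\K(h):h\textrm{ meets }e\},\qquad \Gamma_S[v]=\Gamma_S(v_1|S_1|,\dots,v_m|S_m|)\quad\textrm{for }v\in[0,1]^m.$$

\begin{dff}[Priced table]
A table with $t$ signals is a function $w:[m]\times\B^t\to[0,\infty)$. Group $a$ has weight $\sum_zw(a,z)$, and the total weight is $n\geq2$. Let $(A,Z)$ have distribution $w/n$. For $T\subseteq[t]$, let $Z_T=(Z_j)_{j\in T}$ and
$$R_w(e|T)=\min_B\ n\big(\Ent(B|Z_T)-\Ent(B|A,Z)\big),$$
where $B$ ranges over random bits, jointly distributed with $(A,Z)$, such that $n\Pr[A=a,B\neq y_a]\leq e_a$ for all $a$. For prices $c\in[0,\infty)^t$, let $c(T)=\sum_{j\in T}c_j$ and
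$$G_{w,c}(e)=\min_{T\subseteq[t]}\{c(T)+R_w(e|T)\}.$$
\end{dff}

A \emph{rule} is a function $F:\B^t\to[0,1]$, read as the probability of guessing 1. It is a \emph{$T$-rule} if it depends only on $z_T$. The minimum defining $R$ is attained, by compactness. We have $0\leq R_w\leq n$ and $R_{\lambda w}(\lambda e|T)=\lambda R_w(e|T)$, and $R_w$ is nonincreasing in $e$. Also, $R_w(e|T)=0$ if and only if the expected errors of some $T$-rule are within $e$.

A table with integer entries describes $n$ items, $w(a,z)$ of them of type $(a,z)$. Let $P_w(e,F)$ be the probability of meeting $e$ when a rule $F$ guesses independently on each item. Let
$$D_w(e|T)=-\log\max\{P_w(e,F):F\textrm{ is a }T\textrm{-rule}\}.$$
The rule $F\equiv1/2$ shows that $D_w\leq n$. Suppose two rules satisfy $|F-F'|\leq1/n$ everywhere, and put $F^*=(nF'+1)/(n+2)$. Then $F\leq(1+2/n)F^*$ and $1-F\leq(1+2/n)(1-F^*)$. Since $(1+2/n)^n<8$,
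\begin{equation}\label{eq:smooth}
P_w(e,F)\leq8P_w(e,F^*).
\end{equation}
Replacing each $e_a$ by $\min\{\floor{e_a},n\}$ changes none of $\Gamma_S$, $P_w$ and $D_w$. The \emph{table of classifiers $h_1,\dots,h_t$ on $S$} is $w(a,z)=|\{x\in S_a:(h_1(x),\dots,h_t(x))=z\}|$.

An \emph{experiment} $\mu=(\mu_1,\dots,\mu_m)$ is a tuple of distributions on one finite set. Its \emph{error region} $E(\mu)$ is the set of $v\in[0,1]^m$ for which some randomized guess, based on the outcome, differs from $y_a$ with probability at most $v_a$ under $\mu_a$, for every $a$. If the outcomes are vectors, $\mu^T$ denotes the marginal on the coordinates in $T$.

\section{Results}
The first lemma is the usual method of types. It lets us work with $D$ in place of $R$.

\begin{lmm}\label{lmm:types}
Changing the entries of $w$ and $e$ by $O(1)$ changes $R_w(e|T)$ by $O(\log n)$. For integer tables, $D_w(e|T)=R_w(e|T)\pm O(\log n)$.
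\end{lmm}
\begin{proof}
A bit $B$ is specified by the array $d(a,z)=n\Pr[A=a,Z=z,B\neq y_a]$. The array is feasible if $0\leq d\leq w$ and $\sum_zd(a,z)\leq e_a$ for all $a$. Let $N_b(\zeta)=n\Pr[Z_T=\zeta,B=b]$, which is a sum of entries of $d$ and $w-d$. With $\varphi(p,q)=(p+q)\log(p+q)-p\log p-q\log q$, the quantity minimized in $R_w(e|T)$ is
$$\Phi(w,d)=\sum_\zeta\varphi\big(N_0(\zeta),N_1(\zeta)\big)-\sum_{a,z}\varphi\big(d(a,z),w(a,z)-d(a,z)\big).$$
It changes by $O(\log n)$ when the entries of $w$ and $d$ change by $O(1)$. If the entries of $w$ and $e$ move by at most $\eta$, then $\max\{d-\eta,0\}$ is feasible for the new data. This proves the first claim.

Now let $w$ and $d$ be integer arrays. The probability that a $T$-rule $F$ errs on exactly $d(a,z)$ items of each type is
$$\prod_{a,z}\binom{w(a,z)}{d(a,z)}\prod_\zeta F(\zeta)^{N_1(\zeta)}(1-F(\zeta))^{N_0(\zeta)}.$$
We have $\log\binom{p+q}{p}=\varphi(p,q)\pm O(\log n)$ and $\max_{0\leq f\leq1} f^q(1-f)^p=2^{-\varphi(p,q)}$. So the maximum of this probability over $F$ is $2^{-\Phi(w,d)\pm O(\log n)}$. There are $n^{O(1)}$ integer arrays, so $D_w(e|T)$ is within $O(\log n)$ of the minimum of $\Phi$ over feasible integer arrays. Rounding a feasible array down keeps it feasible and changes $\Phi$ by $O(\log n)$.
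\end{proof}

The next lemma says that any classifiers can serve as signals, with their complexities as prices.

\begin{lmm}\label{lmm:upper}
Let $w$ be the table of $h_1,\dots,h_t$ on $S$, and let $c_j=\K(h_j)$. Then for all $e$,
$$\Gamma_S(e)\leq G_{w,c}(e)+O(\log n\ell).$$
\end{lmm}
\begin{proof}
By Lemma \ref{lmm:types} it is enough to show $\Gamma_S(e)\leq c(T)+D_w(e|T)+O(\log n\ell)$ for each $T$ and each $e\in\{0,\dots,n\}^m$. Let $F$ be a $T$-rule that attains $D_w(e|T)$, and form $F^*$ from $F'=\floor{nF}/n$. Then $F^*$ is a $T$-rule that can be written in $O(\log n)$ bits. Let $\pi$ be the product measure on functions $f:\{0,\dots,2^\ell-1\}\to\B$ under which $f(x)=1$ with probability $F^*(h_1(x),\dots,h_t(x))$. Let $C_{S,e}$ be the set of $f$ that meet $e$ on $S$. By (\ref{eq:smooth}),
$$\pi(C_{S,e})=P_w(e,F^*)\geq2^{-s},\qquad s=\ceil{D_w(e|T)}+3\leq n+3.$$

Consider all sets $C_{S',e'}$, where $S'$ is a sample of $n$ points below $2^\ell$ and $e'\in\{0,\dots,n\}^m$. There are at most $J=(m2^\ell)^n(n+1)^m$ of them. Let $b=\ceil{\log J}+1$, and draw $b2^s$ functions independently from $\pi$. A set of measure at least $2^{-s}$ is missed with probability at most $\exp(-b)<1/J$. So some list of $b2^s$ functions hits every set $C_{S',e'}$ of measure at least $2^{-s}$.

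The first such list can be found by exhaustive search from $T,F^*,n,\ell,s$ and programs for the $h_j$ with $j\in T$. A member of $C_{S,e}$ is then named by an index of $\ceil{\log b}+s=s+O(\log n\ell)$ bits. Extended by zeros, it is the required classifier.
\end{proof}

The following lemma is the converse, and is the main step. It builds a sample on which no program can do noticeably better than to buy whole signals. In particular, part of a key, or a mixture of several keys, is of no use.

\begin{lmm}\label{lmm:hide}
Let $w$ be an integer table, and let $k_1,\dots,k_t\in\{0,\dots,n\}$. There are a sample $S$ with points below $n^{O(1)}$ and classifiers $h_1,\dots,h_t$ whose table on $S$ is $w$, such that $\K(h_j)\leq k_j+O(\log n)$ and, for all $e$,
$$\Gamma_S(e)\geq G_{w,k}(e)-O(\log n).$$
\end{lmm}
\begin{proof}
Let $\kappa=k_1+\dots+k_t$, $\delta=2^{-t}/n$ and $M=8(\kappa+1)\delta^{-4}=O(n^5)$. Inner products $\rho\cdot\xi$ of strings are taken modulo 2. There is a list $\xi_1,\dots,\xi_M\in\B^\kappa$ with
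\begin{equation}\label{eq:bias}
\Big|\frac1M\sum_{u=1}^M(-1)^{\rho\cdot\xi_u}\Big|\leq\frac{\delta^2}2\qquad\textrm{for all nonzero }\rho\in\B^\kappa.
\end{equation}
Indeed, by Hoeffding's inequality a random list fails with probability at most $2^{\kappa+1}\exp(-M\delta^4/8)<1$. Fix the first such list, which is computable from $n$ and $\kappa$. We cut each string of length $\kappa$ into blocks of lengths $k_1,\dots,k_t$, marked by superscripts.

\smallskip\noindent\emph{The sample.} Identify $Q=[M]\times\B^t$ with an initial segment of $\N$. Choose a key $r\in\B^\kappa$ uniformly, and define the mask $\sigma_r(u)=(r^1\cdot\xi_u^1,\dots,r^t\cdot\xi_u^t)$. For each item $i$ of the table, of type $(a_i,z_i)$, choose $u_i\in[M]$ uniformly and independently. Put the point
$$x_i=(u_i,\ z_i\oplus\sigma_r(u_i))$$
in group $a_i$. The points are distinct except with probability at most $n^2/(2M)<1/4$. Let $h_j(u,q)=q_j\oplus(r^j\cdot\xi_u^j)$ on $Q$, and $h_j=0$ elsewhere. Then $\K(h_j)\leq k_j+O(\log n)$, and $(h_1(x_i),\dots,h_t(x_i))=z_i$.

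\smallskip\noindent\emph{A fixed function correlates with few keys.} Fix any $h:Q\to\B$. For $\rho\in\B^\kappa$ and $J\subseteq[t]$, let
$$\chi_{\rho,J}(u,q)=(-1)^{\rho\cdot\xi_u+\sum_{j\in J}q_j},\qquad \hat h(\rho,J)=\langle h,\chi_{\rho,J}\rangle,$$
where $\langle f,f'\rangle$ is the average of $ff'$ over $Q$. The $\chi_{\rho,J}$ have norm 1. By (\ref{eq:bias}), those with different indices have inner product at most $\delta^2/2$ in absolute value. Call $(\rho,J)$ \emph{heavy} if $|\hat h(\rho,J)|\geq\delta$. Suppose there are $s$ heavy pairs, and let $\psi$ be the sum of their $\chi_{\rho,J}$, each multiplied by the sign of $\hat h(\rho,J)$. Since $\|h\|\leq1$,
$$(s\delta)^2\leq\langle h,\psi\rangle^2\leq\|\psi\|^2\leq s+s^2\delta^2/2.$$
Thus $s\leq2\delta^{-2}$. Let $L_j=\{\rho^j:(\rho,J)\textrm{ is heavy for some }J\}$ and $T(r)=\{j:r^j\in L_j\}$. The sets $L_j$ do not depend on $r$, and the blocks of $r$ are independent. So for each $T$,
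\begin{equation}\label{eq:keys}
\Pr[T(r)=T]\leq(2\delta^{-2})^t\,2^{-k(T)}.
\end{equation}

\smallskip\noindent\emph{It acts like a rule on those keys' signals.} Given $r$, the bits $h(x_i)$ are independent, and $h(x_i)=1$ with probability $F_r(z_i)$, where $F_r(z)=\frac1M\sum_uh(u,z\oplus\sigma_r(u))$. Let $r[J]$ be $r$ with the blocks outside $J$ set to zero. Expanding $h(u,\cdot)$ in the characters of $\B^t$ and averaging over $u$ gives
$$F_r(z)=\sum_{J\subseteq[t]}\hat h(r[J],J)\,(-1)^{\sum_{j\in J}z_j}.$$
Let $F'$ be the sum of the terms with $J\subseteq T(r)$. It is the average of $F_r$ over the coordinates outside $T(r)$, so it is a $T(r)$-rule. If $J$ contains some $j\notin T(r)$, then $(r[J],J)$ is not heavy, because its $j$th block is $r^j\notin L_j$. Hence $|F_r-F'|\leq2^t\delta=1/n$. By (\ref{eq:smooth}),
$$\Pr[h\textrm{ meets }e\mid r]=P_w(e,F_r)\leq8\cdot2^{-D_w(e|T(r))},$$
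where errors are counted on the $n$ items. Put $G'(e)=\min_T\{k(T)+D_w(e|T)\}$ and $\Lambda=8\cdot2^t(2\delta^{-2})^t=n^{O(1)}$. Summing over $T$ with (\ref{eq:keys}),
$$\Pr[h\textrm{ meets }e]\leq\Lambda\,2^{-G'(e)}.$$

\smallskip\noindent\emph{The union bound.} For $e\in\{0,\dots,n\}^m$, let $s_e=G'(e)-\log(8\Lambda(n+1)^m)$. Fewer than $2^{s_e+1}$ classifiers have complexity below $s_e$. The probability that one of them meets $e$ is at most $1/(4(n+1)^m)$. So with probability at least $1/2$, the points are distinct and $\Gamma_S(e)\geq s_e$ for all these $e$. Therefore $\Gamma_S(e)\geq G'(e)-O(\log n)$ for every budget, and Lemma \ref{lmm:types} replaces $G'$ by $G_{w,k}$.
\end{proof}

We can now prove the main theorem. It gives the first two parts of the statement in the introduction.

\begin{thr}\label{thr:main}$ $
\begin{enumerate}
\item For every priced table $(w,c)$ of weight $n$ there is a sample $S$ with points below $n^{O(1)}$, whose group sizes are within $O(1)$ of the group weights, such that $\Gamma_S(e)=G_{w,c}(e)\pm O(\log n)$ for all $e$.
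\item For every sample $S$ and budgets $e^1,\dots,e^t$ there is a priced table $(w,c)$ with $t$ signals and group weights $|S_a|$, such that $\Gamma_S(e^j)=G_{w,c}(e^j)\pm O(\log n\ell)$ for all $j$.
\item For every $\epsilon>0$ there is a $t$ such that every sample $S$ has a priced table $(w,c)$ with $t$ signals and group weights $|S_a|$, such that $|\Gamma_S(e)-G_{w,c}(e)|\leq\epsilon n+O(\log n\ell)$ for all $e$.
\end{enumerate}
\end{thr}
\begin{proof}
(1) Round the entries of $w$ up, giving an integer table $w'$ of weight $n'$. Let $k_j=\min\{\ceil{c_j},n'\}$. Since $R_{w'}\leq n'$, a set containing a signal of price at least $n'$ is no better than the empty set. So $G_{w',k}=G_{w,c}\pm O(\log n)$ by Lemma \ref{lmm:types}. Lemma \ref{lmm:hide} gives a sample and the lower bound. Lemma \ref{lmm:upper}, applied to the classifiers of Lemma \ref{lmm:hide}, gives the upper bound.

(2) Let $h_j$ be a simplest classifier that meets $e^j$. Let $w$ be the table of $h_1,\dots,h_t$ on $S$, and $c_j=\K(h_j)$. Lemma \ref{lmm:upper} gives $\Gamma_S\leq G_{w,c}+O(\log n\ell)$ at every budget. The choice $B=Z_j$ shows that $R_w(e^j|\{j\})=0$, so $G_{w,c}(e^j)\leq c_j=\Gamma_S(e^j)$.

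(3) Choose an integer $q\geq2m$ so that the binary entropy of $m/q$ is at most $\epsilon$. Use the construction in (2), with the $t=(q+1)^m$ budgets whose coordinates lie in $\{0,n/q,2n/q,\dots,n\}$. It remains to bound $G_{w,c}(e)$ from above, and we may assume all $e_a\leq n$. Let $e'\leq e$ be a grid point with all $e_a-e'_a\leq n/q$. Then $G_{w,c}(e)\leq G_{w,c}(e')\leq\Gamma_S(e')$.

Take a simplest classifier that meets $e$, and consider its table, with a single signal $Z$. Correcting errors of weight at most $n/q$ in each group gives a bit $B$ that is feasible for $e'$ and has $\Pr[B\neq Z]\leq m/q$. Thus $\Ent(B|Z)\leq\epsilon$. By Lemma \ref{lmm:upper}, $\Gamma_S(e')\leq\Gamma_S(e)+\epsilon n+O(\log n\ell)$.
\end{proof}

In learning, the sample is usually much larger than the hypothesis. The term $R$ is then either zero or prohibitive, and the answer becomes combinatorial.

\begin{dff}[Attainable]
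Let $V\subset[0,1]^m$ be finite. A function $g:V\to[0,\infty)$ is attainable if there is a sequence of samples $S^{(N)}$, with nonempty groups and $\log n\ell=o(N)$, such that $\Gamma_{S^{(N)}}[v]=Ng(v)+o(N)$ for all $v\in V$.
\end{dff}

\begin{thr}\label{thr:large}
A function $g$ is attainable if and only if there is an experiment $\mu$ with outcomes $z\in\B^V$ such that
\begin{enumerate}
\item[(i)] $\mu_a(z_v\neq y_a)\leq v_a$ for all $v\in V$ and $a\in[m]$, and
\item[(ii)] $g(v)\leq\sum_{u\in T}g(u)$ for all $v\in V$ and $T\subseteq V$ with $v\in E(\mu^T)$.
\end{enumerate}
In that case the samples can be chosen with $O(N)$ points and with error $O(\log N)$ in place of $o(N)$, where the constants depend on $g$.
\end{thr}
\begin{proof}
Suppose $g$ is attainable. For each $N$ and $v\in V$, take a classifier that realizes $\Gamma_{S^{(N)}}[v]$. Normalizing each group of their table gives an experiment $\mu_{(N)}$ that satisfies (i). The set of pairs $(v,T)$ with $v\in E(\mu_{(N)}^T)$ has finitely many possible values, so one value occurs for infinitely many $N$. Let $\mu$ be the experiment of any one of these $N$. If $v\in E(\mu^T)$, the corresponding term $R$ vanishes for all of these $N$, and Lemma \ref{lmm:upper} gives
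$$\Gamma_{S^{(N)}}[v]\leq\sum_{u\in T}\Gamma_{S^{(N)}}[u]+o(N).$$
Dividing by $N$ gives (ii).

Conversely, regard $\mu$ as the table $(a,z)\mapsto\mu_a(z)$, scaled by $\lambda N$, with prices $Ng(v)$. Its function $R$ at the budget $\lambda Nv$ equals $\lambda N\,r(v,T)$, where $r(v,T)$ does not depend on $\lambda N$ and is positive exactly when $v\notin E(\mu^T)$. Fix $\lambda\geq2$ such that $\lambda r(v,T)\geq\max g$ for all these pairs. Then
$$G(\lambda Nv)=N\min_T\Big\{\sum_{u\in T}g(u)+\lambda r(v,T)\Big\}=Ng(v).$$
Here $T=\{v\}$ gives the upper bound by (i), and the lower bound follows from (ii) and the choice of $\lambda$. Apply Theorem \ref{thr:main}(1). The groups have size $\lambda N+O(1)$, so by Lemma \ref{lmm:types}, $\Gamma_S[v]=Ng(v)\pm O(\log N)$.
\end{proof}

From now on $m=2$, $y_1=0$ and $y_2=1$, so $v=(\alpha,\beta)$ is the pair of false positive and false negative rates. An \emph{ROC region} is a closed convex subset of $[0,1]^2$ that contains $(0,1)$ and $(1,0)$ and is closed under increasing either coordinate within the square. Let $\hull(U)$ be the smallest ROC region containing $U$. For $g:V\to[0,\infty)$, define
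$$g^*(v)=\min\big\{\gamma\geq0:v\in\hull\{u\in V:g(u)\leq\gamma\}\big\}.$$
Clearly $g^*\leq g$. We call $g$ \emph{quasiconvex} if $g=g^*$. If $C_0\subseteq\dots\subseteq C_r$ are ROC regions with $V\subseteq C_r$, and $0=\gamma_0<\dots<\gamma_r$, then $v\mapsto\min\{\gamma_i:v\in C_i\}$ is quasiconvex. In particular $g^*$ is always quasiconvex.

\begin{thr}\label{thr:roc}
Every quasiconvex function is attainable. Every attainable $g$ satisfies $g^*\leq g\leq2g^*$, and the constant 2 cannot be lowered.
\end{thr}
\begin{proof}
Let $g$ be quasiconvex. Let $0=\gamma_0<\dots<\gamma_r$ be its values together with 0, and let $C_i=\hull\{u:g(u)\leq\gamma_i\}$. The lower boundary of $C_i$ is a convex polygonal path from $(0,1)$ to $(1,0)$, with edge vectors $(p_j,-q_j)$. Let $\nu_{(i)}$ be the experiment whose outcome is $j$ with probability $p_j$ on negatives and $q_j$ on positives. By the Neyman--Pearson lemma, $E(\nu_{(i)})=C_i$.

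We use Blackwell's theorem \cite{Bla53}: if $m=2$ and $E(\nu')\subseteq E(\nu)$, then a single stochastic matrix maps $\nu_1$ to $\nu'_1$ and $\nu_2$ to $\nu'_2$. It gives a Markov chain from the label to $W_r$, then $W_{r-1}$, and so on to $W_0$, in which $W_i$ is the outcome of $\nu_{(i)}$. For $u\in V$ with $g(u)=\gamma_i$, let $z_u$ be a guess with error rates at most $u$, made from $W_i$ and fresh randomness. This defines an experiment $\mu$ that satisfies (i).

Given $T$, let $\gamma_i$ be the largest value of $g$ on $T$, with $i=0$ if $T$ is empty. Then $z_T$ is a randomized function of $W_i$, so $E(\mu^T)\subseteq C_i$. For $v\in V\cap E(\mu^T)$ we get $g(v)=g^*(v)\leq\gamma_i\leq\sum_{u\in T}g(u)$, which is (ii).

Next let $g$ be attainable, with experiment $\mu$, and let $U=\{u:g(u)\leq g^*(v)\}$. As $v\in\hull(U)$, it is coordinatewise at least some point on an edge of the convex hull of $U\cup\{(0,1),(1,0)\}$. By (i), that point is reached by a random choice between two guesses, each a constant or a signal $z_u$ with $u\in U$. By (ii), $g(v)\leq2g^*(v)$.

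For sharpness, let $g(0,\frac12)=g(\frac12,0)=1$ and $g(\frac14,\frac14)=2$, so that $g^*(\frac14,\frac14)=1$. Let $W$ reveal the label with probability $1/2$ and be blank otherwise. The three signals replace a blank by 0, by 1, and by a fair coin, respectively. They satisfy (i). The error regions of no signal, of the first alone, and of the second alone are $\{\alpha+\beta\geq1\}$, $\{\alpha+2\beta\geq1\}$ and $\{2\alpha+\beta\geq1\}$. The first region contains no point of $V$, and the other two miss $(\frac14,\frac14)$. Every other set of signals costs at least 2, so (ii) holds.
\end{proof}

One might expect that mixing is the only constraint within this factor of 2. The last theorem shows that it is not. A classifier with rates $(\frac13,\frac13)$ can be simulated from one with rates $(0,\frac12)$, and also from one with rates $(\frac12,0)$. Yet it always improves the first of them, or the second, or the two together.

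\begin{thr}\label{thr:law}
Every sample with two nonempty groups satisfies at least one of
\begin{align*}
\Gamma_S[\tfrac13,\tfrac3{10}]&\lea\Gamma_S[\tfrac13,\tfrac13]+\Gamma_S[0,\tfrac12],\\
\Gamma_S[\tfrac3{10},\tfrac13]&\lea\Gamma_S[\tfrac13,\tfrac13]+\Gamma_S[\tfrac12,0],\\
\Gamma_S[\tfrac15,\tfrac15]&\lea\Gamma_S[\tfrac13,\tfrac13]+\Gamma_S[0,\tfrac12]+\Gamma_S[\tfrac12,0].
\end{align*}
Each of the three fails for some attainable function. On these six points, the set of attainable functions is not convex.
\end{thr}
\begin{proof}
Let $h_1,h_2,h_3$ realize $\Gamma_S[\frac13,\frac13]$, $\Gamma_S[0,\frac12]$ and $\Gamma_S[\frac12,0]$. Let $p$ be the fraction of positives on which $h_1=h_2=0$, and $q$ the fraction of negatives on which $h_1=h_3=1$. The rates of $h_1\vee h_2$ are at most $(\frac13,p)$, and those of $h_1\wedge h_3$ are at most $(q,\frac13)$. So the first inequality holds if $p\leq\frac3{10}$, and the second holds if $q\leq\frac3{10}$.

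Otherwise, let $h$ be the common value of $h_2$ and $h_3$ where they agree, and $1-h_1$ where they do not. On positives $h_3=1$, so $h$ errs exactly when $h_2=0$ and $h_1=1$. This is a fraction at most $\frac12-p<\frac15$. On negatives $h_2=0$, so $h$ errs exactly when $h_3=1$ and $h_1=0$. This is a fraction at most $\frac12-q<\frac15$. The third inequality follows.

Let $g$ be 0 on $\{2\alpha+\beta\geq1\}$, 2 on the rest of $\{\alpha+\beta\geq\frac12\}$, and 3 elsewhere. Let $g'(\alpha,\beta)=g(\beta,\alpha)$. Both are quasiconvex, so both are attainable by Theorem \ref{thr:roc}. Their values are
$$\begin{array}{c|cccccc}
&(\frac13,\frac13)&(0,\frac12)&(\frac12,0)&(\frac13,\frac3{10})&(\frac3{10},\frac13)&(\frac15,\frac15)\\[2pt]\hline
g&0&2&0&2&2&3\\
g'&0&0&2&2&2&3\\
(g+g')/2&0&1&1&2&2&3
\end{array}$$
The function $g$ violates the second and third inequalities, and $g'$ violates the first. Their average violates all three. Along any sequence of samples one of the three holds infinitely often, so the average is not attainable.
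\end{proof}

\section{Discussion}
Theorem \ref{thr:main} has logarithmic precision at any fixed number of budgets, with constants that grow exponentially in that number. For the whole function of an arbitrary sample we obtain only the precision $\epsilon n+O(\log n\ell)$, and it would be interesting to improve this. The term $\log\ell$ cannot be removed. There are samples of two points with $\Gamma_S(0)\geq\log\ell-O(1)$ \cite{MS23}, while every table of weight 2 has $G\leq2$.

For rational $V$ and $g$, the criterion of Theorem \ref{thr:large} is a first-order sentence about the real numbers, so attainability is decidable. We do not know its computational complexity, even with two kinds of error. Another question is which trade-offs remain when the classifier must come from a restricted class, such as halfspaces or decision trees, where the combinations used in Lemma \ref{lmm:upper} are no longer available.

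\end{document}
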